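# Deterministic Learning from Low-Accuracy Pseudorandom Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Our main result determines how accurate a pseudorandom generator has to be in order to derandomize the low degree algorithm of [LMN93] in a black box way. Let $f$ be a Boolean function on $n$ variables that is $\epsilon$-concentrated up to degree $k$. Suppose we are given a generator with $N$ outputs that $\delta$-fools every product $f(x+a)f(x+a')$ of two shifts of $f$. We show that if $\delta\le c\epsilon/(k\log(n/\epsilon))^2$, for an absolute constant $c>0$, then $f$ can be learned deterministically with membership queries, to error $O(\epsilon)$ under the uniform distribution, in time $N\cdot n^{k\cdot\mathsf{polylog}(k/\epsilon)}$. Estimating the coefficients one at a time asks for an error that is exponentially small in $k$.

We also prove a matching lower bound for learners that rely only on these two assumptions. For constant $\epsilon$, and $k$ between a large constant and $n^{1/5}$, a generator error that is larger by a constant factor can make learning impossible even with $2^{n^{1/4}}$ queries.

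Two unconditional deterministic algorithms follow. For constant error, polynomial size circuits of constant depth $d$ are learnable in time $2^{\tilde O(\log^d n)}$, and intersections of polynomially many halfspaces are learnable in quasipolynomial time.

**Keywords:** Deterministic learning; Membership queries; Pseudorandom generators; Low degree algorithm; Constant depth circuits; Intersections of halfspaces

# Chapter 1. Introduction

## 1.1 Introduction

A Boolean function is $\epsilon$-concentrated up to degree $k$ if the squares of its Fourier coefficients of degree greater than $k$ sum to at most $\epsilon$. DNFs, constant depth circuits and intersections of halfspaces all have this property with a small $k$. We study how to learn such functions without randomness. The learner may ask for the value of the target on any input, and it must always output a hypothesis that is close to the target under the uniform distribution.

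Linial, Mansour and Nisan [LMN93] showed that, for constant $\epsilon$, concentration gives a randomized learning algorithm running in time $n^{O(k)}$. It estimates every coefficient of degree at most $k$ on a random sample and rounds the resulting polynomial. Tal [Tal17] proved the tight concentration bound for constant depth circuits, and Kane [Kan14] proved a bound for intersections of halfspaces that is logarithmic in their number.

Several works replace the random sample by a fixed one. Kushilevitz and Mansour [KM93] used small biased sets for functions of small spectral norm. Sitharam [Sit95] gave a deterministic quasipolynomial time learner for constant depth circuits, and Sitharam and Straney [SS97] studied fixed training sets in general. Oliveira and Santhanam [OS18] derandomized membership query learners under the assumption that $\mathsf E$ requires large circuits.

The work closest to ours is the thesis of Oh [Oh20], which estimates Fourier coefficients with a pseudorandom generator (PRG) for the class being learned. For constant error it learns polynomial size DNFs in time $n^{\tilde O(\log n)}$, and polynomial size circuits of depth $d$ in time $2^{\log^{2d+O(1)}n}$. The thesis notes that the second bound falls behind [LMN93], and suggests the quality of the available PRGs as the reason.

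There is a second source of loss. Each coefficient is estimated separately, so the error of the PRG is set to an inverse polynomial in the number of coefficients kept. For depth $d$ circuits this error is $2^{-\tilde\Theta(\log^{d-1}n)}$, and even the later generator of Lyu [Lyu22] then gives time $2^{\tilde O(\log^{2d-2}n)}$. For intersections of halfspaces the loss is worse. The generator of O'Donnell, Servedio and Tan [OST19] has a seed length polynomial in the inverse of its error, so it gives nothing at this accuracy.

This leads to our question. *How small must the error of a generator be if it is to be used for learning?* We show that for a learner that estimates all $M$ low degree coefficients, the answer is about $1/\log^2M$.

## 1.2 Our Results

We ask the generator to fool products of two shifts of the target. Addition of strings is modulo 2, and $\mathcal U$ is the uniform distribution.

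**Definition 1.2.1.** A distribution $\mathcal D$ on $\{0,1\}^n$ *$\delta$-fools the autocorrelation* of $f$ if for all $a,a'\in\{0,1\}^n$,
$$\Big|\mathop{\mathbb E}_{x\sim\mathcal D}[f(x+a)f(x+a')]-\mathop{\mathbb E}_{x\sim\mathcal U}[f(x+a)f(x+a')]\Big|\le\delta .$$

For the classes above, a PRG for the same class with twice the size is enough, up to a factor 3 in the error. A similar observation about pairs of DNFs is used in [Oh20, Lemma 6.0.1].

**Main Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for $n\ge2$, $1\le k\le n$ and $0<\epsilon\le1/2$. Suppose we are given a list of $N$ strings whose uniform distribution $\delta$-fools the autocorrelation of $f:\{0,1\}^n\to[-1,1]$, where*
$$\delta\le\frac{c\,\epsilon}{(k\log(n/\epsilon))^2}.$$
*Then a deterministic algorithm with nonadaptive membership queries to $f$ finds, in time $N\cdot n^{O(k\log^5(k/\epsilon))}$, a polynomial $g$ of degree at most $k$ with*
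$$\|f-g\|_2^2\le\sum_{|S|>k}\hat f(S)^2+\epsilon .$$

The algorithm is that of [LMN93], run on a particular training set. We add to each output of the generator a string from an explicit distribution $\mathcal Q$, which depends on neither $f$ nor the generator. The theorem follows because this sum fools the product of $f$ with every low degree polynomial.

**Main Lemma.** *For $n\ge2$, $1\le k\le n$ and $0<\gamma\le1/2$ there is an explicit distribution $\mathcal Q$ of seed length $O(k\log n\log^5(k/\gamma))$ with the following property. If $\mathcal D$ $\delta$-fools the autocorrelation of $f:\{0,1\}^n\to[-1,1]$, then every polynomial $p$ of degree at most $k$ satisfies*
$$\Big|\mathop{\mathbb E}_{\mathcal D+\mathcal Q}[fp]-\mathop{\mathbb E}_{\mathcal U}[fp]\Big|\le C_0\big(k\log(n/\gamma)\sqrt\delta+\gamma\big)\|p\|_2 ,$$
*where $C_0\ge1$ is an absolute constant.*

Note that the bound involves the $L_2$ norm of $p$. An argument that treats the coefficients separately pays the spectral norm, which can be exponentially larger in $k$.

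Our second result shows that the factor $(k\log n)^2$ is the right one.

**Main Theorem 2.** *For every $0<\epsilon<1/2$ there is a constant $C_1$ such that whenever $C_1\le k\le n^{1/5}$, there is a linear subspace $\mathcal D\subseteq\{0,1\}^n$ of size $n^{O(k)}$ with the following property. For every deterministic algorithm that makes at most $2^{n^{1/4}}$ membership queries, there is $f:\{0,1\}^n\to\{-1,1\}$ such that*

- *$f$ is $\epsilon$-concentrated up to degree $k$;*
- *the uniform distribution on $\mathcal D$ fools the autocorrelation of $f$ with error $C_1/(k\log n)^2$;*
- *the hypothesis of the algorithm disagrees with $f$ on at least a $1/2-\epsilon$ fraction of the inputs.*

The algorithm here may know $\mathcal D$, query adaptively and use unlimited time. Its query budget is far larger than what Main Theorem 1 uses. The theorem does not exclude a learner that exploits further properties of a particular class.

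Main Theorem 1 has two unconditional consequences. For constant error, polynomial size circuits of constant depth $d$ can be learned deterministically in time $2^{\tilde O(\log^dn)}$. This improves the bounds of Section 1.1 for every $d\ge3$. It also matches the algorithm of [LMN93], with Tal's degree bound, up to powers of $\log\log n$ in the exponent. Second, intersections of $m$ halfspaces can be learned deterministically to error $\epsilon$ in time $2^{\mathsf{poly}(\log m,\log n,1/\epsilon)}$.

Our proofs borrow several ideas. Hashing the variables into buckets and replacing one bucket at a time is standard [MZ13, Lyu22]. So is the use of Cauchy–Schwarz to reduce to products of two shifts [Vio09, FK18]. The halving argument of Section 3.2 is inspired by the logarithmic bounds of Enflo, Lindenstrauss and Pisier [ELP75] for twisted Hilbert spaces. The map in Section 5.1 adapts the logarithmic twists of John [Joh61] and of Kalton and Peck [KP79] to an arbitrary set of queries, using a decomposition of the kind found in real interpolation [JRW86].

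# Chapter 2. Preliminaries

## 2.1 Fourier transform

Logarithms are in base 2. We write $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat f(S)=\mathbb E_{\mathcal U}[f\chi_S]$. By Parseval's theorem, $\|f\|_2^2=\mathbb E_{\mathcal U}[f^2]=\sum_S\hat f(S)^2$. The *monomials* of a polynomial $p$ are the sets $S$ with $\hat p(S)\ne0$. Deleting monomials does not increase $\|p\|_2$. See [O'D14] for background.

## 2.2 Distributions

For distributions $X$ and $X'$, we denote by $X+X'$ the distribution of the sum of independent samples. A string or a linear subspace also stands for the uniform distribution on it. Thus $V+Z=V$ whenever $Z$ is a subspace of $V$. For $Y\subseteq[n]$, let $1_Y$ be its indicator string, and let $\mathcal U_Y$ be the subspace of strings that vanish outside $Y$.

A distribution is *explicit with seed length $r$* if it can be sampled from $r$ random bits in time $\mathsf{poly}(n,r)$. It is *$\beta$-biased* if $|\mathbb E[\chi_S]|\le\beta$ for all $S\ne\emptyset$.

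**Theorem 2.2.1** ([NN93]; [Vad12, Chapter 3]). *There are explicit $\beta$-biased distributions on $n$ bits with seed length $O(\log(n/\beta))$. If $m$ is a power of two, there are explicit $j$-wise independent, uniformly distributed hash functions $[n]\to[m]$ with seed length $O(j\log(nm))$.*

## 2.3 Learning model

An algorithm learns $f$ to error $\epsilon$ if it outputs a hypothesis that disagrees with $f$ on at most an $\epsilon$ fraction of the inputs. If $f$ is Boolean and $g$ is real valued, rounding $g$ to the nearest Boolean value gives error at most $4\|f-g\|_2^2$, in either the $\{0,1\}$ or the $\{-1,1\}$ encoding.

# Chapter 3. Deterministic approximation of the low degree spectrum

In this chapter we prove the Main Lemma. Fix $f$ and $\mathcal D$ as in its statement. All polynomials have degree at most $k$. Let $\mathcal W$ be a $2k$-wise independent distribution on $\{0,1\}^n$, and for a distribution $X$ define
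$$J(p,X)=\mathop{\mathbb E}_{x\sim\mathcal D+\mathcal W+X}[f(x)p(x)].$$
Then $J$ is linear in $p$, and $J(p,\mathcal U)=\mathbb E_{\mathcal U}[fp]$. Since $p^2$ has degree at most $2k$,
$$\mathop{\mathbb E}_{\mathcal D+\mathcal W+X}[p^2]=\|p\|_2^2,\qquad\text{and so}\qquad|J(p,X)|\le\|p\|_2. \tag{3.1}$$

We will move from a distribution with a short seed to $\mathcal U$ in a small number of steps. Each step changes $J$ by about $\sqrt\delta$ times the norm of the polynomial. We use the parameters
$$\ell=\lceil\log n\rceil,\qquad t=\lceil4\log(k\ell/\gamma)\rceil,\qquad\eta=2\sqrt{2^{1-t}+\delta}.$$

## 3.1 Changing variables that a polynomial does not read

Let $G=(G_1,\dots,G_t)$ be subsets of $[n]$ whose concatenated indicator strings are drawn from a $2^{-t}$-biased distribution on $nt$ bits. For $Y\subseteq[n]$ put
$$Z_G(Y)=\operatorname{span}\{1_{Y\cap G_1},\dots,1_{Y\cap G_t}\}\subseteq\mathcal U_Y.$$
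The mean of $\chi_T$ on $Z_G(Y)$ is 1 if all the numbers $|T\cap Y\cap G_s|$ are even, and it is 0 otherwise. Let $\beta_G(Y)$ be the sum of $\hat f(T)^2$ over the sets $T$ that meet $Y$ and for which this mean is 1. Define
$$\eta_G(Y)=2\sqrt{\beta_G(Y)+\delta}.$$

**Lemma 3.1.1.** *For every fixed $Y$, we have $\mathbb E_G[\eta_G(Y)]\le\eta$.*

*Proof.* If $T\cap Y\neq\emptyset$, the probability that all $t$ numbers are even is
$$2^{-t}\sum_{I\subseteq[t]}\mathbb E_G\prod_{s\in I}(-1)^{|T\cap Y\cap G_s|}\le2^{1-t},$$
because each term with $I\ne\emptyset$ is the mean of a nontrivial character. Hence $\mathbb E_G[\beta_G(Y)]\le2^{1-t}$, and Jensen's inequality finishes the proof. □

**Lemma 3.1.2.** *Fix $G$ and $Y$, and let $Z=Z_G(Y)$. Suppose that no monomial of $p$ meets $Y$, and that $X$ and $X'$ have the same marginal outside $Y$. Then*
$$|J(p,X+Z)-J(p,X'+Z)|\le\eta_G(Y)\|p\|_2 .$$

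*Proof.* We can couple $X$ and $X'$ so that they agree outside $Y$. It is therefore enough to treat two strings $a,a'$ that agree outside $Y$. Define
$$\Delta(x)=\mathop{\mathbb E}_{z\sim Z}[f(x+a+z)-f(x+a'+z)].$$
Its Fourier coefficients are $\hat\Delta(T)=\hat f(T)(\chi_T(a)-\chi_T(a'))\,\mathbb E_Z[\chi_T]$. The middle factor vanishes when $T$ misses $Y$, so $\|\Delta\|_2^2\le4\beta_G(Y)$.

For each $w$, the function $\Delta(x+w)$ is a linear combination of shifts of $f$ whose coefficients have absolute values summing to at most 2. Expanding its square, applying Definition 1.2.1 and averaging over $w\sim\mathcal W$, we get
$$\mathop{\mathbb E}_{\mathcal D+\mathcal W}[\Delta^2]\le\|\Delta\|_2^2+4\delta\le\eta_G(Y)^2 .$$
Finally, $p(x+a+z)=p(x+a'+z)=p(x+a)$ for all $z\in Z$. Therefore
$$J(p,a+Z)-J(p,a'+Z)=\mathop{\mathbb E}_{x\sim\mathcal D+\mathcal W}[\Delta(x)p(x+a)].$$
The lemma follows from Cauchy–Schwarz and (3.1). □

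The next lemma lets us change the joint distribution of two sets of variables, even when $p$ reads both of them.

**Lemma 3.1.3.** *Suppose that no monomial of $p$ meets both $Y$ and $Y'$. Let $V$ be a subspace containing $Z_G(Y)$ and $Z_G(Y')$. If $X$ and $X'$ have the same marginal outside $Y$, and also the same marginal outside $Y'$, then*
$$|J(p,X+V)-J(p,X'+V)|\le(\eta_G(Y)+\eta_G(Y'))\|p\|_2 .$$

*Proof.* Write $p=p_1+p_2$, where $p_1$ consists of the monomials that miss $Y$. The monomials of $p_2$ then miss $Y'$. Since $V=V+Z_G(Y)=V+Z_G(Y')$, we can apply Lemma 3.1.2 to the distributions $X+V$ and $X'+V$, once with $(p_1,Y)$ and once with $(p_2,Y')$. □

## 3.2 Making one cell uniform

Give the coordinates distinct labels in $\{0,1\}^\ell$, and let $I_j$ be the set of coordinates whose $j$th label bit is 1. Let $F$ be an independent copy of $G$. For a set $C\subseteq[n]$, which we call a *cell*, define two subspaces of $\mathcal U_C$:
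$$H(C)=\operatorname{span}\{1_C,1_{C\cap I_1},\dots,1_{C\cap I_\ell}\},$$
$$B(C)=H(C)+\sum_{s=1}^t\big(Z_F(C\cap G_s)+Z_F(C\setminus G_s)\big).$$
The space $B(C)$ has $\ell+1+2t^2$ generators. We show that it can stand in for all of $\mathcal U_C$, at the cost
$$\operatorname{err}(C)=\sum_{s=1}^t\big(\eta_F(C\cap G_s)+\eta_F(C\setminus G_s)\big)+\sum_{j=1}^\ell\big(\eta_G(C\cap I_j)+\eta_G(C\setminus I_j)\big).$$
Lemma 3.1.1 applies to the first sum after conditioning on $G$, and to the second sum directly. So for every fixed $C$,
$$\mathbb E_{F,G}[\operatorname{err}(C)]\le2(t+\ell)\eta. \tag{3.2}$$

**Lemma 3.2.1.** *Fix $F$ and $G$. If every monomial of $p$ has at most one variable in $C$, then for every distribution $X$,*
$$|J(p,X+B(C))-J(p,X+\mathcal U_C)|\le\operatorname{err}(C)\|p\|_2 .$$

*Proof.* However we split $C$ into two parts, no monomial of $p$ meets both. We use Lemma 3.1.3 for $t+\ell$ such splits.

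First we enlarge $B(C)$ by the subspace
$$B'=\sum_{j=1}^\ell\big(Z_G(C\cap I_j)+Z_G(C\setminus I_j)\big).$$
Both $1_{C\cap I_j}$ and $1_{C\setminus I_j}$ belong to $H(C)$. Hence every $y\in B'$ can be written as $y=\sum_{s=1}^t(y_s\wedge1_{G_s})$ with $y_s\in H(C)$, where $\wedge$ is the coordinatewise AND.

The string $y_s\wedge1_{G_s}$ agrees with $0$ outside $C\cap G_s$, and it agrees with $y_s$ outside $C\setminus G_s$. Both $0$ and $y_s$ lie in $H(C)$. So for any distribution $X'$, the distributions
$$X'+H(C)\qquad\text{and}\qquad X'+(y_s\wedge1_{G_s})+H(C)$$
have the same marginal outside each of these two sets. We add the $t$ summands of $y$ one at a time, applying Lemma 3.1.3 with the family $F$ and with $V=B(C)$. Averaging over $y\in B'$ gives
$$|J(p,X+B(C))-J(p,X+B(C)+B')|\le\sum_{s=1}^t\big(\eta_F(C\cap G_s)+\eta_F(C\setminus G_s)\big)\|p\|_2 .$$

Now let $V=B(C)+B'$. For $0\le j\le\ell$, let $P_j$ be the space of strings in $\mathcal U_C$ whose value at $i\in C$ depends only on the first $j$ label bits of $i$. Then $P_0+V=V$ and $P_\ell+V=\mathcal U_C$.

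The $j$th label bit is constant on $C\cap I_j$, so $P_{j-1}$ and $P_j$ have the same marginal on this set. The same holds on $C\setminus I_j$, and both spaces vanish outside $C$. Lemma 3.1.3 with the family $G$ therefore gives
$$|J(p,X+P_{j-1}+V)-J(p,X+P_j+V)|\le\big(\eta_G(C\cap I_j)+\eta_G(C\setminus I_j)\big)\|p\|_2 .$$
Summing over $j$ and adding the first bound proves the lemma. □

**Remark 3.2.2.** Passing from $P_{j-1}$ to $P_j$ can double the number of independent bits. This is why $\log n$ steps suffice.

## 3.3 The training set

It remains to choose cells that separate the variables of a monomial. A single random partition would need about $k^2$ cells. We instead use several partitions of each of about $k$ buckets, and in the analysis we assign each monomial to the first partition that works for it.

Let $K$ be the least power of two with $K\ge k$, and let $R=\lceil2\log(K/\gamma^2)\rceil$. For $1\le r\le R$, let $m_r$ be the least power of two with $m_r\ge r^2$. The distribution $\mathcal Q$ is sampled as follows, with all choices independent.

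1. Choose a $k$-wise independent $h_0:[n]\to[K]$, and pairwise independent $h_r:[n]\to[m_r]$ for $1\le r\le R$. Define the buckets $A_u=h_0^{-1}(u)$ and the cells $C_{u,r,v}=A_u\cap h_r^{-1}(v)$.
2. Choose $F$ and $G$, and put $B_u=\sum_{r\le R}\sum_{v\le m_r}B(C_{u,r,v})$.
3. Output a sample of $\mathcal W+B_1+\dots+B_K$.

There are $O(kR^3)$ cells, and we spend one random bit on each generator of each $B(C)$. Since $t^2=O(R^2+\ell)$, this takes $O(kR^3(\ell+R^2))$ bits. By Theorem 2.2.1, the seeds for $\mathcal W$, $F$, $G$ and the hash functions fit within the same bound. As $R=O(\log(k/\gamma))$, the seed length is $O(k\log n\log^5(k/\gamma))$.

Let $\operatorname{rk}_u(S)$ be the least $r\in[R]$ such that $h_r$ is injective on $S\cap A_u$, or $\infty$ if there is none.

**Lemma 3.3.1.** *If $|S|\le k$ and $0\le r\le R$, then $\Pr[\operatorname{rk}_u(S)>r]\le4\cdot2^{-r/2}$.*

*Proof.* The case $r=0$ is trivial. By $k$-wise independence, $\mathbb E[2^{|S\cap A_u|}]=(1+1/K)^{|S|}\le3$. So $|S\cap A_u|>r/2$ with probability at most $3\cdot2^{-r/2}$.

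Now fix $h_0$ with $|S\cap A_u|\le r/2$. For each integer $j\in[r/2,r]$, the function $h_j$ has a collision on $S\cap A_u$ with probability at most $\binom{|S\cap A_u|}{2}/j^2\le1/2$. There are at least $r/2$ such $j$, and the functions are independent. All of them fail with probability at most $2^{-r/2}$. □

*Proof of the Main Lemma.* Assume $\|p\|_2=1$. Fix the choices in steps 1 and 2 for the moment, and define the hybrids
$$X_u=\mathcal U_{A_1\cup\dots\cup A_u}+B_{u+1}+\dots+B_K\qquad(0\le u\le K).$$
We have $X_K=\mathcal U$. Also, $\mathbb E_{\mathcal D+\mathcal Q}[fp]$ is the average of $J(p,X_0)$ over the choices we have fixed.

Write $p=p'+p''$, where $p''$ consists of the monomials $S$ with $\operatorname{rk}_u(S)=\infty$ for some $u$. By (3.1),
$$|J(p'',X_0)-J(p'',\mathcal U)|\le2\|p''\|_2 .$$

For each $u$, write $p'=\sum_{r=1}^Rp_{u,r}$, where $p_{u,r}$ consists of the monomials of $p'$ with $\operatorname{rk}_u(S)=r$. Each such monomial has at most one variable in each of the cells $C_{u,r,1},\dots,C_{u,r,m_r}$. Apply Lemma 3.2.1 to $p_{u,r}$ and to these cells in turn, each time replacing $B(C_{u,r,v})$ by $\mathcal U_{C_{u,r,v}}$. The cells partition $A_u$, and $B_u\subseteq\mathcal U_{A_u}$. So for every $r$, these replacements turn $X_{u-1}$ into $X_u$. Summing over $r$ and $u$, we obtain
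$$|J(p,X_0)-J(p,\mathcal U)|\le2\|p''\|_2+\sum_{u=1}^K\sum_{r=1}^R\|p_{u,r}\|_2\sum_{v=1}^{m_r}\operatorname{err}(C_{u,r,v}).$$

The cells and the polynomials on the right depend only on the hash functions. We first average over $F$ and $G$ using (3.2). We then average over the hash functions, for which Lemma 3.3.1 gives
$$\mathbb E\|p''\|_2^2\le4K2^{-R/2}\le4\gamma^2,\qquad\mathbb E\|p_{u,r}\|_2^2\le4\cdot2^{-(r-1)/2}.$$
By Jensen's inequality and $m_r\le2r^2$,
$$\Big|\mathop{\mathbb E}_{\mathcal D+\mathcal Q}[fp]-\mathop{\mathbb E}_{\mathcal U}[fp]\Big|\le4\gamma+8K(t+\ell)\eta\sum_{r\ge1}r^22^{-(r-1)/4}=O\big(\gamma+k(t+\ell)\eta\big).$$
Finally, $\eta\le2\sqrt\delta+3\cdot2^{-t/2}$ and $t+\ell=O(\log(n/\gamma))$. Our choice of $t$ gives $k\ell\,2^{-t/4}\le\gamma$, so $k(t+\ell)2^{-t/2}\le2\gamma\,t\,2^{-t/4}=O(\gamma)$. This proves the claimed bound. □

# Chapter 4. Deterministic learning

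## 4.1 Learning from a generator of low accuracy

*Proof of Main Theorem 1.* Let $\mathcal D$ be uniform on the given list, and take $\mathcal Q$ from the Main Lemma with $\gamma=\sqrt\epsilon/(2C_0)$. The algorithm enumerates the list and the seeds of $\mathcal Q$, queries $f$ on all the resulting sums, and outputs
$$g=\sum_{|S|\le k}\tilde f(S)\chi_S,\qquad\text{where }\tilde f(S)=\mathop{\mathbb E}_{\mathcal D+\mathcal Q}[f\chi_S].$$
The running time follows from the seed length of $\mathcal Q$.

If $c$ is small enough, then $C_0(k\log(n/\gamma)\sqrt\delta+\gamma)\le\sqrt\epsilon$. We apply the Main Lemma to the polynomial of errors, $p=\sum_{|S|\le k}(\tilde f(S)-\hat f(S))\chi_S$, and get
$$\|p\|_2^2=\mathop{\mathbb E}_{\mathcal D+\mathcal Q}[fp]-\mathop{\mathbb E}_{\mathcal U}[fp]\le\sqrt\epsilon\,\|p\|_2 .$$
Thus $\|p\|_2^2\le\epsilon$. By Parseval's theorem, $\|f-g\|_2^2=\sum_{|S|>k}\hat f(S)^2+\|p\|_2^2$. □

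In the two applications below, the functions are $\{0,1\}$ valued. If a degree bound exceeds $n$, we take $k=n$.

## 4.2 Learning $AC^0$

The depth $d\ge2$ is a constant, and the size $m\ge n$ of a circuit is its number of wires.

**Theorem 4.2.1** ([Tal17]). *A circuit of depth $d$ and size $m$ is $\epsilon$-concentrated up to degree $O(\log^{d-1}m\log(1/\epsilon))$, for $0<\epsilon\le1/2$.*

**Theorem 4.2.2** ([Lyu22]). *There is an explicit PRG that $\delta$-fools circuits of depth $d$ and size $m$, with seed length $O(\log^{d-1}m\,\log(m/\delta)\log\log m)$.*

**Theorem 4.2.3.** *For $0<\epsilon\le1/2$, circuits of constant depth $d\ge2$ and size $m\ge n$ can be learned deterministically with membership queries, to error $\epsilon$, in time*
$$2^{O\left(\log^dm\,\cdot\,\log^6((\log m)/\epsilon)\right)}.$$

*Proof.* A shift only negates some inputs. If the top gate of $f$ is an AND, then $f(x+a)f(x+a')$ has depth $d$ and size at most $2m$. If the top gate is an OR, write $f=1-f'$ and expand the product. Apart from a constant, we get three terms, each computed up to sign by such a circuit. So a PRG for size $2m$ with error $\delta/3$ fools the autocorrelation of $f$ with error $\delta$.

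Apply Theorem 4.2.1 and Main Theorem 1, both with error $\epsilon/8$, and round the output. The required $\delta$ satisfies $\log(1/\delta)=O(\log(m/\epsilon))$. Both the seed length in Theorem 4.2.2 and $k\log n\log^5(k/\epsilon)$ are then within the stated exponent. □

## 4.3 Learning intersections of halfspaces

Here $m\ge2$ is the number of halfspaces. Their weights are arbitrary.

**Theorem 4.3.1** ([Kan14, Section 3]). *An intersection of $m$ halfspaces is $\epsilon$-concentrated up to degree $O(\epsilon^{-2}\log m)$.*

**Theorem 4.3.2** ([OST19]). *There is an explicit PRG that $\delta$-fools intersections of $m$ halfspaces over $\{0,1\}^n$, with seed length $\mathsf{poly}(\log m,1/\delta)\cdot\log n$.*

**Theorem 4.3.3.** *For $0<\epsilon\le1/2$, intersections of $m$ halfspaces over $\{0,1\}^n$ can be learned deterministically with membership queries, to error $\epsilon$, in time $2^{\mathsf{poly}(\log m,\log n,1/\epsilon)}$.*

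*Proof.* The product $f(x+a)f(x+a')$ is an intersection of $2m$ halfspaces. Apply Theorem 4.3.1 and Main Theorem 1 with error $\epsilon/8$. The required accuracy satisfies $1/\delta=\mathsf{poly}(\log m,\log n,1/\epsilon)$, so Theorem 4.3.2 supplies a list of the claimed size. □

# Chapter 5. A matching lower bound on the accuracy

In this chapter we prove Main Theorem 2. We run the learner on one function and record its queries. We then build a second function that agrees with the first on these queries and is close to its negation overall. The sign changes gradually over $\Theta(k\log n)$ scales, and the autocorrelation detects only the square of the change per scale.

## 5.1 A slow rotation

**Lemma 5.1.1.** *Let $P$ be a finite nonempty set of unit vectors in $\mathbb R^M$, let $\mu(x)=\max_{y\in P}|\langle x,y\rangle|$, and let $L\ge32$ be an integer. There is a map $\Lambda$ from the unit sphere of $\mathbb R^M$ to the unit sphere of $\mathbb R^{2M}$ such that*

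1. *$\Lambda(x)=(x,0)$ for all $x\in P$;*
2. *$\|\Lambda(x)+(x,0)\|\le2\pi\sqrt{2^L\mu(x)}$ for all $x$;*
3. *$|\langle\Lambda(x),\Lambda(y)\rangle-\langle x,y\rangle|\le1000/L^2$ for all $x,y$.*

*Proof.* Let $\mathcal K$ be the convex hull of $P\cup-P$, so that $\mu(x)=\max_{y\in\mathcal K}\langle x,y\rangle$. For $0\le j<L$, let $\Pi_jx$ be the point of $2^j\mathcal K$ nearest to $x$. Set $\Pi_{-1}x=0$ and $\Pi_Lx=x$, and write $r_j(x)=x-\Pi_jx$. For $0\le j\le L$ define
$$x_j=\Pi_jx-\Pi_{j-1}x,\qquad e_j(x)=2^j\mu(r_j(x)).$$
Then $x=\sum_{j=0}^Lx_j$ and $e_L(x)=0$.

For $0\le j<L$, the nearest point $\Pi_jx$ maximizes $\langle r_j(x),\cdot\rangle$ over $2^j\mathcal K$. Hence
$$\langle r_j(x),\Pi_jx\rangle=e_j(x)\ge0,\qquad\langle r_j(x),\Pi_{j-1}x\rangle\le e_j(x)/2. \tag{5.1}$$
Since $r_{j-1}(x)=r_j(x)+x_j$, this gives $\|r_{j-1}(x)\|^2\ge\|r_j(x)\|^2+e_j(x)$. By telescoping, $\sum_je_j(x)\le1$.

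Let $0\le j<l\le L$. We have $x_j\in2^{j+1}\mathcal K$ and $y_l=r_{l-1}(y)-r_l(y)$, so
$$|\langle x_j,y_l\rangle|\le2^{j+1}\mu(y_l)\le4\cdot2^{j-l}\big(e_{l-1}(y)+e_l(y)\big).$$
Using $\sum_{s\ge1}s^22^{-s}=6$, and the symmetric bound for $j>l$, we get
$$\sum_{j,l}(j-l)^2|\langle x_j,y_l\rangle|\le96. \tag{5.2}$$

Identify $\mathbb R^{2M}$ with $\mathbb C^M$, keeping the real inner product, and let $\Lambda_0(x)=\sum_{j=0}^Le^{\mathrm i\pi j/L}x_j$. Then
$$\langle\Lambda_0(x),\Lambda_0(y)\rangle=\sum_{j,l}\cos\!\big(\pi(j-l)/L\big)\langle x_j,y_l\rangle .$$
By (5.2) and $1-\cos\theta\le\theta^2/2$, this differs from $\langle x,y\rangle$ by at most $48\pi^2/L^2<500/L^2$.

If $x\in P$, then $x_0=x$ and all other $x_j$ vanish, so $\Lambda_0(x)=x$. For general $x$, summation by parts gives
$$\Lambda_0(x)+x=\sum_{j=0}^{L-1}\big(e^{\mathrm i\pi j/L}-e^{\mathrm i\pi(j+1)/L}\big)\Pi_jx .$$
By (5.1), $\|\Pi_jx\|^2\le\langle x,\Pi_jx\rangle\le2^j\mu(x)$. Therefore $\|\Lambda_0(x)+x\|\le\pi\sqrt{2^L\mu(x)}$.

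Finally, let $\Lambda(x)=\Lambda_0(x)/\|\Lambda_0(x)\|$. We have $|\|\Lambda_0(x)\|^2-1|<500/L^2<1$, so this is well defined and changes each inner product by at most $500/L^2$. It at most doubles the distance to the unit vector $-x$. □

## 5.2 From vectors to Boolean functions

Fix $\epsilon$, take $C_1$ sufficiently large in terms of $\epsilon$, and set
$$\sigma=\epsilon^2/25,\quad q=\lfloor\sigma k/4\rfloor,\quad q'=q+12,\quad b=\lceil\sqrt n\rceil,$$
$$M=b^q,\quad M'=b^{q'},\quad L=\lfloor(q\log n)/20\rfloor .$$
Then $q\ge1$, $q+q'\le\sigma k$, $(q+q')b\le n$ and $M'\ge Mn^6$. Also $L=\Theta(k\log n)$ and $32\le L\le\sqrt n$. From now on, hidden constants may depend on $\epsilon$, and $o(1)$ tends to zero with $n$, uniformly in $k$.

For a string $y$ with at least $jb$ bits, cut its first $jb$ bits into $j$ blocks of length $b$. Associate with each block the unit vector with entries $(-1)^{y_i}/\sqrt b$, and let $\Phi_j(y)$ be the tensor product of these vectors. Then
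$$\langle\Phi_j(y),\Phi_j(y')\rangle=\kappa_j(y+y'),\qquad\text{where }\kappa_j(y)=\prod_{\text{blocks }T}\frac1b\sum_{i\in T}(-1)^{y_i}.$$

Write an input as $(w,x)$, where $w$ consists of the first $q'b$ bits. Evaluating $b$ distinct nonzero linear forms on $\mathbb F_2^{\lceil\log(b+1)\rceil}$ gives a pairwise independent subspace of $\{0,1\}^b$ of size between $b$ and $2b$. Let $\mathcal D_0$ be the product of $q'$ copies of it, and put
$$\mathcal D=\mathcal D_0\times\{0\}.$$
This subspace has size $n^{O(k)}$.

Let $\nu$ denote either $\mathcal D_0$ or the uniform distribution on $\{0,1\}^{q'b}$. In both cases each string has probability at most $1/M'$, and for every $\alpha$,
$$\mathop{\mathbb E}_{z\sim\nu}\big[\Phi_{q'}(z+\alpha)\Phi_{q'}(z+\alpha)^{\mathsf T}\big]=\mathrm{Id}/M'. \tag{5.3}$$

Given a $2M\times M'$ matrix $A$, a function $\xi:\{0,1\}^n\to\mathbb R$ and a unit vector $v\in\mathbb R^{2M}$, define
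$$\Gamma_v(w,x)=\sqrt{1-\sigma}\,\langle v,A\Phi_{q'}(w)\rangle+\sqrt\sigma\,\xi(w,x).$$

Let $\vartheta(\lambda)=\frac2\pi\arcsin\lambda$, and let $\operatorname{sign}(0)=1$. We use two standard facts about Gaussians. By Sheppard's formula [O'D14], two jointly Gaussian standard variables with covariance $\lambda$ have signs with correlation $\vartheta(\lambda)$. By Gaussian concentration [BLM13, Theorem 5.6], a $\tau$-Lipschitz function of independent standard Gaussians deviates from its mean by more than $u$ with probability at most $2\exp(-u^2/(2\tau^2))$.

**Lemma 5.2.1.** *There are $A$ and $\xi$ such that for both choices of $\nu$, all unit vectors $v,v'$ and all inputs $(\alpha,a),(\alpha',a')$,*
$$\mathop{\mathbb E}_{z\sim\nu}\big[\operatorname{sign}\Gamma_v(z+\alpha,a)\cdot\operatorname{sign}\Gamma_{v'}(z+\alpha',a')\big]=\vartheta(\lambda)\pm O(1/n),$$
*where $\lambda=(1-\sigma)\langle v,v'\rangle\kappa_{q'}(\alpha+\alpha')+\sigma\cdot\mathbf 1[(\alpha,a)=(\alpha',a')]$.*

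*Proof.* Choose all entries of $A$ and all values of $\xi$ as independent standard Gaussians. For each $z$, the two values of $\Gamma$ are standard Gaussians with covariance $\lambda$. Let $\varphi(y)=\max(-1,\min(1,ny))$ and
$$\psi_\pm(y,y')=\varphi(y)\varphi(y')\pm\big(2-|\varphi(y)|-|\varphi(y')|\big).$$
These functions sandwich $\operatorname{sign}(y)\operatorname{sign}(y')$, and they are $2n$-Lipschitz in each argument. It is thus enough to control
$$E_\pm=\mathop{\mathbb E}_{z\sim\nu}\psi_\pm\big(\Gamma_v(z+\alpha,a),\Gamma_{v'}(z+\alpha',a')\big).$$
A standard Gaussian lies in $[-1/n,1/n]$ with probability at most $1/n$. So the mean of $E_\pm$ is within $4/n$ of $\vartheta(\lambda)$.

The function $z\mapsto\Gamma_v(z+\alpha,a)$ depends linearly on $(A,\xi)$. By (5.3) and the bound on point probabilities, its $L_2(\nu)$ norm is at most
$$\frac{\sqrt{1-\sigma}\,\|A^{\mathsf T}v\|+\sqrt\sigma\,\|\xi\|}{\sqrt{M'}}\le\frac{\|(A,\xi)\|}{\sqrt{M'}},$$
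where all norms are Euclidean norms of the lists of entries. Hence $E_\pm$ is a $4n/\sqrt{M'}$-Lipschitz function of $(A,\xi)$. It deviates from its mean by more than $1/n$ with probability at most $2\exp(-Mn^2/32)$.

Take a net of the unit sphere of $\mathbb R^{2M}$ with mesh $1/(n^2\sqrt M)$ and size at most $(3n^2\sqrt M)^{2M}=2^{O(Mn)}$. By a union bound, with probability $1-o(1)$ no such deviation occurs for any $v,v'$ in the net, any two inputs and either $\nu$. By Markov's inequality, $\|A\|^2\le4MM'$ with probability at least $1/2$. Fix $A$ and $\xi$ with both properties.

Moving $v$ to its nearest net point changes $\Gamma_v$ by at most $2/n^2$ in $L_2(\nu)$, and similarly for $v'$. This changes $E_\pm$ by $O(1/n)$. It changes $\lambda$ by at most $2/n^2$, and therefore $\vartheta(\lambda)$ by $O(1/n)$, since $|\vartheta(\lambda)-\vartheta(\lambda')|=O(\sqrt{|\lambda-\lambda'|})$. □

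## 5.3 The adversary

We will use the elementary inequality
$$1-\vartheta(\lambda)\le\sqrt{2(1-\lambda)}\qquad(-1\le\lambda\le1), \tag{5.4}$$
which for $\lambda=\cos\theta$ reads $2\theta/\pi\le2\sin(\theta/2)$.

*Proof of Main Theorem 2.* Fix $A$ and $\xi$ from Lemma 5.2.1. Define
$$\Psi_0(x)=(\Phi_q(x),0),\qquad f_0(w,x)=\operatorname{sign}\Gamma_{\Psi_0(x)}(w,x).$$
Run the algorithm on $f_0$. We may assume that it makes at least one query. Let $P$ be the set of vectors $\Phi_q(x)$ over all its queries $(w,x)$. Take $\Lambda$ from Lemma 5.1.1, and define
$$\Psi_1(x)=\Lambda(\Phi_q(x)),\qquad f_1(w,x)=\operatorname{sign}\Gamma_{\Psi_1(x)}(w,x).$$
By property 1 of $\Lambda$, the two functions agree on all the queries. The algorithm therefore outputs the same hypothesis for both. We show that both satisfy the assumptions, and that they are far apart.

*The autocorrelations are fooled.* Put $\rho(\alpha,a)=\vartheta\big((1-\sigma)\kappa_{q'}(\alpha)\kappa_q(a)\big)$. For $i\in\{0,1\}$, property 3 gives $\langle\Psi_i(a),\Psi_i(a')\rangle=\kappa_q(a+a')\pm O(L^{-2})$. The function $\vartheta$ is Lipschitz on $[-1+\sigma,1-\sigma]$, and $1/n\le L^{-2}$. So for $(\alpha,a)\ne(\alpha',a')$, Lemma 5.2.1 gives
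$$\mathop{\mathbb E}_{z\sim\nu}[f_i(z+\alpha,a)f_i(z+\alpha',a')]=\rho(\alpha+\alpha',a+a')\pm O(L^{-2}). \tag{5.5}$$
With $\nu=\mathcal D_0$, the left side is the expectation under $\mathcal D$ in Definition 1.2.1. To get the expectation under $\mathcal U$, take $\nu$ uniform, replace $a,a'$ by $x+a,x+a'$, and average over $x$. The main term on the right stays the same. When the two shifts are equal, both expectations are 1. Thus $\mathcal D$ fools the autocorrelation of $f_i$ with error $O(L^{-2})\le C_1/(k\log n)^2$.

*The functions are concentrated.* Let $y=(\alpha,a)$ have independent bits, each equal to 1 with probability $1/(2k)$. Then
$$\mathbb E_y\mathop{\mathbb E}_{u\sim\mathcal U}[f_i(u)f_i(u+y)]=\sum_S(1-1/k)^{|S|}\hat f_i(S)^2\le1-\frac12\sum_{|S|>k}\hat f_i(S)^2 .$$
By (5.5), and since $\rho(0)\le1$, the left side is at least $\mathbb E_y[\rho(y)]-o(1)$. Moreover,
$$\mathbb E_y[\kappa_{q'}(\alpha)\kappa_q(a)]=(1-1/k)^{q+q'}\ge1-\sigma .$$
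By (5.4) and Jensen's inequality, $1-\mathbb E_y[\rho(y)]\le\sqrt{2(1-(1-\sigma)^2)}\le2\sqrt\sigma$. Therefore
$$\sum_{|S|>k}\hat f_i(S)^2\le4\sqrt\sigma+o(1)\le\epsilon .$$

*The functions are far apart.* Let $x$ be uniform, and fix a query $(w',x')$. By Hoeffding's bound, each of the $q$ factors of $\kappa_q(x+x')$ exceeds $n^{-1/10}$ in absolute value with probability at most $2\exp(-n^{3/10}/2)$. There are at most $2^{n^{1/4}}$ queries. So with probability $1-o(1)$,
$$\mu(\Phi_q(x))\le n^{-q/10}.$$
Fix such an $x$. Since $2^L\le n^{q/20}$, property 2 gives $\langle\Psi_0(x),\Psi_1(x)\rangle=-1+o(1)$. Apply Lemma 5.2.1 to these two vectors, with $\nu$ uniform and both inputs equal to $(0,x)$. Together with (5.4), it gives
$$\mathbb E_w[f_0(w,x)f_1(w,x)]=-\vartheta(1-2\sigma)+o(1)\le-1+2\sqrt\sigma+o(1).$$
Hence $f_0$ and $f_1$ disagree on at least a $1-\sqrt\sigma-o(1)\ge1-\epsilon$ fraction of the inputs. The common hypothesis has error at least $(1-\epsilon)/2$ on one of them, and we take that one as $f$. □

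# Chapter 6. Conclusions

We have identified the generator accuracy at which concentration up to degree $k$ becomes usable by a deterministic learner. For constant $\epsilon$ and $C_1\le k\le n^{1/5}$, a generator that fools the autocorrelation with error a small constant times $1/(k\log n)^2$ is enough. With a large constant in its place, and no further assumption, it is not. In particular, the doubling of the depth in the exponent of the $AC^0$ learner of [Oh20] can be avoided with known generators.

Some questions remain. Our training set is larger than the generator's list by a factor $n^{k\cdot\mathsf{polylog}(k/\epsilon)}$, and we do not know whether $n^{O(k)}$ is possible for constant $\epsilon$. Our running time also depends on the number of all low degree coefficients, whereas the randomized algorithm of [KM93] depends only on the number of significant ones and is faster for $AC^0$. It would be interesting to have a version of the Main Lemma for sparse polynomials with a correspondingly smaller training set.
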